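\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hatell}{\widehat{\ell}}
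\newcommand{\hatm}{\widehat{m}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Predictions, Path Length and Best of Both Worlds in Convex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-armed and linear bandits, regret can be made to scale with the error of a loss predictor, or with the amount by which the losses move. We prove that both are possible for arbitrary bounded convex losses under one-point feedback. Our main algorithm has pseudo-regret $\tilde O(d^{3/2}\sqrt{\calE}+d^2)$, where $\calE$ is the total squared prediction error at the points played. The predictors are arbitrary functions, the adversary is adaptive, and no smoothness is assumed. In the worst case the bound matches the best known rate $\tilde O(d^{3/2}\sqrt T)$. The algorithm is follow-the-regularized-leader (FTRL) with a new regularizer and a new loss estimator, and it never restarts. We then give two blackbox reductions from path-length bounds to bounds of this type. Against an oblivious adversary they yield regret $\tilde O\big(d^{3/2}(\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2+\sum_t\sigma_t^2)^{1/2}+d^3\big)$, where $\sigma_t^2$ is the noise variance. One algorithm thus adapts to the stochastic, corrupted, drifting and adversarial regimes.
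\end{abstract}

\section{Introduction}

A learner facing a bandit problem often knows something about the next loss. It may have a simulator or a forecast, or it may only expect the environment to change slowly. A long line of work turns such knowledge into regret bounds that improve on $\sqrt T$ when the knowledge is accurate and remain safe when it is wrong \citep{hazan2011,rakhlin2013,wei2018,bubeck2019,ito2020}. The basic guarantee is the \emph{second-order bound}, which replaces $T$ by
\[
\calE=\E\Big[\sum_t\big(y_t-m_t(A_t)\big)^2\Big].
\]
Here $A_t$ is the action, $y_t$ is the observed loss and $m_t$ is a predictor received in advance. For linear bandits, \citet[Theorem~3]{dann2023} obtain $\tilde O(d^{3/2}\sqrt{\calE}+d^2)$ from a self-concordant barrier, together with logarithmic regret in the stochastic regime. They note that path-length and variance bounds follow by learning the predictor. Their best-of-both-worlds reductions preserve second-order bounds, but require a base algorithm that already has one.

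For general convex losses, the worst-case regret was brought down to $\tilde O(d^{3/2}\sqrt T)$ only recently \citep{bakhtiari2026}. To our knowledge, neither a second-order bound for general predictors nor a path-length bound is known under one-point feedback. There are two obstacles. The predictor cannot simply be subtracted from the loss, because $\ell_t-m_t$ is not convex. Nor can it be learned as in the linear case, because approximating a convex function uniformly takes a number of evaluations exponential in $d$. Moreover, a $\sqrt T$ minimax rate does not by itself imply a second-order bound: for contextual bandits such a bound is impossible \citep{wei2020}.

This paper has four contributions. 1) We show that the second-order bound of \citet{dann2023} holds for all bounded convex losses and all predictors, with the same powers of $d$. 2) We reduce squared path-length bounds against oblivious adversaries to second-order bounds. As an extreme case, if each loss function is used for two consecutive rounds and values are observed exactly, then the regret in convex bandits is $\tilde O(d^3)$. 3) We give a second reduction, which yields a path-length bound against adaptive adversaries. 4) We deduce a best-of-both-worlds guarantee for convex bandits in terms of noise, drift and corruption, none of which needs to be known.

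\begin{table}[t]
\small\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Losses & Algorithm & Regret & Rd.\ 1 & Rd.\ 2\\
\hline
Linear & \citet{dann2023} & $d^{3/2}\sqrt{\calE}$ & &\\
 & \citet{ito2020} & $d\sqrt{\calE}$ & &\\
 & \citet{bubeck2019}, Euclidean ball & $d^{3/2}\sqrt{P_1}$ & &\\
\hline
Convex & \citet{lattimore2020} & $d^{5/2}\sqrt T$ & &\\
 & \citet{bakhtiari2026} & $d^{3/2}\sqrt T$ & &\\
 & \textbf{Theorem~\ref{thm:main}} & $d^{3/2}\sqrt{\calE}$ & &\\
 & \textbf{Corollary~\ref{cor:P2}}, oblivious & $d^{3/2}\sqrt{P_2+\sum_t\sigma_t^2}$ & \checkmark &\\
 & \textbf{Corollary~\ref{cor:P1}}, exact values & $d^{3/2}\sqrt{P_1}$ & & \checkmark\\
\hline
\end{tabular}
\caption{Regret under one-point feedback, up to logarithmic factors and additive terms polynomial in $d$. Here $P_i=\E\sum_t\|\ell_t-\ell_{t-1}\|_\infty^i$. The last two columns show which reduction of Section~\ref{sec:main} is used.}
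\end{table}

\section{Related Work}

The one-point gradient method for convex bandits is due to \citet{flaxman2005}. \citet{bubeck2017} obtained $\mathrm{poly}(d)\sqrt T$ regret by running exponential weights on a surrogate that lies below the loss. Gaussian surrogates were developed further by \citet{lattimore2023}, \citet{fokkema2024} and \citet{bakhtiari2026}. Our estimator belongs to this family, and the idea of comparing a Gaussian with the learner's distribution in the convex order comes from \citet{bubeck2017}. The adversarial algorithms in this line trust the surrogate only inside a focus region and rely on restarts. Our regularizer removes the need for both. It is built from the position of \citet{lewis1978}, which \citet{lee2019} used to design barriers for linear programming, and it is related to the log-determinant regularizer of \citet{zimmert2022}.

Using a predictor as a control variate in optimistic FTRL is due to \citet{rakhlin2013}. For convex losses, \citet{yang2016} and \citet{wang2026} study gradient-valued predictions. \citet{chiang2013} and \citet{yu2026} prove gradient-variation bounds with two queries per round, and the latter also treat linear losses with one query. For multi-armed bandits, \citet{bubeck2019} obtain path-length bounds by favoring the previous action when its loss was small, and \citet{zhang2026} studies the squared path length. Our reductions are blackbox forms of the idea of \citet{bubeck2019}. Related devices are playing the better of two sampled actions \citep{bhaskara2023} and differencing consecutive observations \citep{zhang2022}.

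\section{Preliminaries}\label{sec:prelim}

Let $\calK\subset\R^d$ be compact and convex with nonempty interior, and let $T\ge2$ be known. In round $t$ the environment picks a convex loss $\ell_t:\calK\to[-1,1]$ and a predictor $m_t:\calK\to[-1,1]$, and reveals $m_t$. The learner draws $A_t\sim p_t$ and observes $y_t$. Given everything so far, $y_t$ has mean $\ell_t(A_t)$. Unless stated otherwise, $y_t\in[-1,1]$. We call $r_t=y_t-m_t(A_t)$ the \emph{residual}. All functions are Borel measurable.

An \emph{adaptive} environment may use all past randomness of both parties, and may end the game before any round. With $\tau\le T$ the number of rounds played, the pseudo-regret is
\[
\Reg=\sup_{u\in\calK}\E\Big[\sum_{t=1}^{\tau}\big(\ell_t(A_t)-\ell_t(u)\big)\Big].
\]
An \emph{oblivious} environment has $\tau=T$ and fixes in advance, for every $t$ and $x$, the law from which $y_t$ is drawn when $A_t=x$. We denote its variance by $\sigma_t^2(x)$ and put $\sigma_t^2=\sup_x\sigma_t^2(x)$.

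We write $f(p)=\E_{x\sim p}f(x)$, and $\ball$ for the Euclidean unit ball. The Bregman divergence of $\psi$ is $D_\psi$, and $\kl(s',s)=s'\log(s'/s)-s'+s$. Throughout, $\iota=100\log(2dT)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota$.

\section{Main Techniques}\label{sec:main}

\subsection{The second-order condition and a new convex bandit algorithm}

Our reductions apply to any action set and any class $\calF$ of losses that is closed under nonnegative linear combinations and the addition of constants. We view an algorithm as a rule that maps its history and the current predictor to a distribution, which can be sampled repeatedly. Its state changes only when one of the samples is returned to it with an observation.

\begin{definition}[second-order condition]\label{def:so}
An algorithm is \emph{$(c_1,c_2)$-second-order}, where $c_1\ge1$, if in every adaptive environment with $\ell_t\in\calF$, $|\ell_t|\le1$, $|m_t|\le1$ and $|r_t|\le2$,
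\[
\Reg\le\sqrt{c_1\,\E\Big[\sum_{t=1}^\tau r_t^2\Big]}+c_2 .
\]
\end{definition}

Our main result is that convex bandits admit such an algorithm. We state it for residuals of any known range.

\begin{theorem}\label{thm:main}
Suppose that the $y_t$ are real-valued, and that a number $b_t>0$ with $|r_t|\le b_t$ is revealed along with $m_t$. In every adaptive environment with convex losses, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le 6+O\bigg(\E\bigg[d^{3/2}\iota^2\sqrt{\sum_{t=1}^\tau\big(y_t-m_t(A_t)\big)^2}+d^2\iota^3\max_{t\le\tau}b_t\bigg]\bigg).
\]
In particular, with $b_t=2$ it is second-order with $c_1=O(d^3\iota^4)$ and $c_2=O(d^2\iota^3)$.
\end{theorem}

We now describe the algorithm and state the two lemmas behind it. All proofs are in Appendix~\ref{app:main}.

\paragraph{The domain}
By John's theorem we may assume, after an affine change of coordinates, that $\ball\subseteq\calK\subseteq d\ball$. Let $\calX$ be a maximal subset of $\calK$ with pairwise distances at least $1/T$. Then $|\calX|\le(1+2dT)^d$. Every point of $\calK$ is within $1/T$ of $\calX$, so $\calX$ lies in no hyperplane. Let $\calX_0$ be the vertex set of a simplex of largest volume with vertices in $\calX$, as in the barycentric spanners of \citet{awerbuch2008}. With $\Delta(\calX)$ the set of distributions on $\calX$, define
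\[
\nu=\tfrac12\mathrm{unif}(\calX)+\tfrac12\mathrm{unif}(\calX_0),\qquad
\Omega=\{w\in\Delta(\calX):w\ge\nu/T\},\qquad L=\log(2|\calX|T).
\]

\paragraph{The regularizer}
For $v\in(0,\infty)^{\calX}$, let
\begin{equation}\label{eq:Gamma}
\Gamma(v)=\min_{M\succ0,\ \theta\in\R^d}\Big\{\sum_{x\in\calX}v_x\sqrt{d^2+\|Mx-\theta\|^2}-\log\det M\Big\}.
\end{equation}
Let $\phi(s)=s+\frac sL\log\frac1s$, applied to vectors coordinatewise. Our regularizer is
\[
\psi(w)=-L\,\Gamma(\phi(w)).
\]
Given $w\in\Omega$, we write $v=\phi(w)$. Since $w_x\ge e^{-L}$, we have $w\le v\le2w$. We write $(M,\theta)$ for the minimizer in \eqref{eq:Gamma}, and put
\[
e_x=Mx-\theta,\qquad g_x=\sqrt{d^2+\|e_x\|^2}.
\]

\begin{lemma}\label{lem:reg}
The minimizer $(M,\theta)$ is unique and depends smoothly on $w$. For all $w,w'\in\Omega$:
\begin{enumerate}
\item[(a)] $\sum_x\frac{v_x}{g_x}e_x=0$ and $\sum_x\frac{v_x}{g_x}e_xe_x^\top=I$.
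\item[(b)] $\sum_xw_xg_x\le3d$, and $d\le g_x\le12d^2T$ for every $x\in\calX$.
\item[(c)] $D_\psi(w',w)\ge\sum_xg_x\kl(w'_x,w_x)$.
\item[(d)] $|\psi(w)-\psi(w')|\le R$, where $R=dL\big(2+\log(8dT)\big)=O(d^2\iota^2)$.
\end{enumerate}
\end{lemma}

\paragraph{The estimator}
Let $\mu=\sum_xw_xx$, and define
\[
z_x=4\sqrt\iota\,M(x-\mu),\qquad h_x=\frac{v_x}{4\sqrt\iota\,w_xg_x}\,e_x .
\]
For $\zeta\in\R^d$, let $a_w(\zeta)=\mu+M^{-1}\zeta/(4\sqrt\iota)$ if this point lies in $\calK$, and $a_w(\zeta)=0$ otherwise. Define
\begin{equation}\label{eq:kernel}
\rho_x(\zeta)=1+\inner{h_x,\zeta},\qquad
k_x(\zeta)=\rho_x(\zeta)\big(1+d+\inner{\zeta,z_x-\zeta}\big)-\inner{h_x,z_x-\zeta}.
\end{equation}
Let $\Lambda=40\iota$, and let $\bar k_{w,x}(\zeta)$ be $k_x(\zeta)$ clipped to $[-\Lambda g_x,\Lambda g_x]$. The \emph{surrogate} of a bounded function $f$ on $\calK$ is the vector $S_wf\in\R^{\calX}$ with
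\[
(S_wf)_x=\E_{\zeta\sim N(0,I)}\big[f(a_w(\zeta))\,\bar k_{w,x}(\zeta)\big].
\]

\begin{lemma}\label{lem:sur}
For every $w\in\Omega$ and every convex $\ell:\calK\to[-1,1]$,
\[
(S_w\ell)_x\le\ell(x)+\frac1T\quad\text{for all }x\in\calX,
\qquad\text{and}\qquad
\E_\zeta\big[\ell(a_w(\zeta))\big]\le\inner{w,S_w\ell}+\frac1T .
\]
\end{lemma}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Lewis-FTRL}\label{alg:main}
\For{$t=1,2,\ldots$}{
Receive $m_t$ and $b_t$. Set $\eta_t=\frac1\Lambda\big(\max_{s\le t}b_s^2+\frac{3d}{R}\sum_{s<t}r_s^2\big)^{-1/2}$.\;
Find $w_t\in\Omega$ such that
\begin{equation}\label{eq:fixed}
w_t=\argmin_{w\in\Omega}\Big\{\Big\langle w,\sum_{s<t}\hatell_s+S_{w_t}m_t\Big\rangle+\frac{\psi(w)}{\eta_t}\Big\}.
\end{equation}
Draw $\zeta_t\sim N(0,I)$, play $A_t=a_{w_t}(\zeta_t)$ and observe $y_t$.\;
Set $r_t=y_t-m_t(A_t)$ and $\hatell_{t,x}=(S_{w_t}m_t)_x+r_t\,\bar k_{w_t,x}(\zeta_t)$ for all $x\in\calX$.\;
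}
\end{algorithm}

\paragraph{Ideas of the algorithm}
The points $z_x$ are the points of $\calX$ in the coordinates where the learner samples a standard Gaussian. Lemma~\ref{lem:reg}(a) implies that $\sum_xw_x\rho_x(\zeta)=1$ and $\sum_xw_x\rho_x(\zeta)z_x=\zeta$ for every $\zeta$. Up to negligible errors, $(S_w\ell)_x$ is the value at $x$ of the tangent plane to $\ell$ at the sampled point, averaged with the weight $\rho_x$. This weight is positive with high probability, so the surrogate lies below the loss however far away $x$ is. Averaging over $x\sim w$ cancels the linear parts of the tangent planes and leaves the learner's expected loss.

The price is that the estimate at $x$ has size $g_x$, which grows with the distance from $x$ to the bulk of $w$. By Lemma~\ref{lem:reg}(c), the regularizer acts as an entropy with learning rate $\eta_t/g_x$ at $x$, which offsets this growth. The stability term is then $\tilde O(\eta_td\,r_t^2)$ for every realization of $\zeta_t$, and the range of $\psi$ is $\tilde O(d^2)$.

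Finally, $S_w$ is linear and Lemma~\ref{lem:sur} is applied only to $\ell_t$. Thus neither $m_t$ nor $\ell_t-m_t$ has to be convex. Since the surrogate of $m_t$ depends on the iterate, \eqref{eq:fixed} is a fixed-point equation, as in \citet{chen2021}. It has a solution by Brouwer's theorem.

\subsection{First reduction:~~Squared Path Length $\rightarrow$ Second-Order}\label{sec:first}

With full information, the predictor $m_t=\ell_{t-1}$ gives a path-length bound. A bandit learner has seen only one value of $\ell_{t-1}$. We show that this is enough.

Take $T$ even, which affects the regret by at most $2$, and group the rounds into pairs $(2j-1,2j)$. We allow the learner a forecast $\delta_j:\calK\to[-2,2]$ of the change $\ell_{2j}-\ell_{2j-1}$, revealed at the start of the pair. If no forecast is available, then $\delta_j=0$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Squared path length via a second-order algorithm}\label{alg:first}
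\textbf{Input}: second-order algorithm $\calB$. Set $\alpha_1=0$.\;
\For{$j=1,\ldots,T/2$}{
Let $p_j$ be the distribution of $\calB$ under the predictor $-\delta_j/8$. Draw $X,X'\sim p_j$ independently.\;
Below, $Y=y_{2j-1}+\delta_j(A_{2j-1})$ and $Y'=y_{2j}$. Choose one of three modes uniformly at random.\;
\textbf{Learn}: with probability $\frac12$, play $(X,X')$ and set $r=(Y-Y')/4$. Otherwise play $(X',X)$ and set $r=(Y'-Y)/4$. Return $X$ to $\calB$ with the observation $r-\delta_j(X)/8$. Set $s_j=(Y-Y')^2/16$.\;
\textbf{Repeat}: play $(X,X)$. Set $s_j=-(Y-Y')^2/16$.\;
\textbf{Exploit}: play $X$. Then play $X$ with probability $\alpha_j(3-Y)/6$, and $X'$ otherwise. Set $s_j=0$.\;
Let $\alpha_{j+1}$ be the projection onto $[0,1]$ of $\alpha_j+s_j/(\sum_{i\le j}s_i^2)^{1/2}$, with $0/0=0$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:first}
If $\calB$ is $(c_1,c_2)$-second-order, then in every oblivious environment with losses in $\calF$, Algorithm~\ref{alg:first} satisfies $\Reg\le4\sqrt{c_1V}+144c_1+24c_2$, where
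\[
V=\E\sum_{j=1}^{T/2}\E_{x\sim p_j}\Big[\big(\ell_{2j}(x)-\ell_{2j-1}(x)-\delta_j(x)\big)^2+\sigma_{2j-1}^2(x)+\sigma_{2j}^2(x)\Big].
\]
The same holds if the environment chooses the two rounds of each pair at the start of that pair, based on the past.
\end{theorem}

The proof is in Appendix~\ref{app:first}. Changes of the loss between one pair and the next do not appear in $V$. Combining Theorems~\ref{thm:main} and~\ref{thm:first} gives the following.

\begin{corollary}\label{cor:P2}
For convex losses in an oblivious environment, Algorithm~\ref{alg:first} with base Algorithm~\ref{alg:main} and $\delta_j=0$ satisfies
\[
\Reg=O\Bigg(d^{3/2}\iota^2\sqrt{\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty^2+\sum_{t=1}^T\sigma_t^2}+d^3\iota^4\Bigg).
\]
If predictors $m_t$ are revealed one round early, then the choice $\delta_j=m_{2j}-m_{2j-1}$ gives the same bound with the path length of $\ell_t-m_t$ in place of that of $\ell_t$.
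\end{corollary}

By the second statement, a predictor with an arbitrary fixed bias gives the same bound as a perfect one.

\paragraph{Ideas of the first reduction}
Suppose that the two losses of a pair are equal, values are exact, and $\delta_j=0$. The residual in the learning mode is then the difference of one loss at two independent points. So the regret of $\calB$ grows as the square root of the accumulated variance of the losses under $p_j$. Repeating an action more often when its loss was small gains an amount \emph{linear} in the same variance, which outweighs the square root up to an additive $O(c_1)$. In general the gain is the covariance of the two losses, and the part of the squared residual that it leaves unpaid is $V$. The repeating mode measures this part, which lets us tune $\alpha_j$ online.

\subsection{Second reduction:~~Adaptive Path Length $\rightarrow$ Second-Order}\label{sec:second}

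An adaptive environment can react within a pair and bias the observations that Algorithm~\ref{alg:first} passes to $\calB$. Our second reduction forms its predictor from past observations only. It keeps the last two actions returned to $\calB$ and lets a one-dimensional learner decide how often to replay them.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Adaptive path length via a second-order algorithm}\label{alg:second}
\textbf{Input}: second-order algorithm $\calB$. Let $\calM$ be Algorithm~\ref{alg:main} on the interval $[0,1]$ with $b_t=2$.\;
Play any $A_1$. Set $(B,\beta)=(B',\beta')=(A_1,y_1)$.\;
\For{$t=2,\ldots,T$}{
Let $p_t$ be the distribution of $\calB$ under the constant predictor $\beta$.\;
Let $q_t$ put mass $\frac12-\frac{\beta-\beta'}4$ on $B$ and the remaining mass on $B'$. Toss a fair coin.\;
\textbf{Heads}: play $A_t\sim p_t$ and return it to $\calB$ with $y_t$. Set $(B',\beta')\leftarrow(B,\beta)$, then $(B,\beta)\leftarrow(A_t,y_t)$.\;
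\textbf{Tails}: draw $\alpha_t$ from $\calM$ under the constant predictor $\beta$. Play $A_t\sim(1-\alpha_t)p_t+\alpha_tq_t$, and return $\alpha_t$ to $\calM$ with $y_t$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:second}
Let $\calB$ be $(c_1,c_2)$-second-order, and let $\bar c=c_1+\log^4T$. In every adaptive environment with $T$ rounds, losses in $\calF$ and $y_t=\ell_t(A_t)$, Algorithm~\ref{alg:second} satisfies
\[
\Reg=O\big(\sqrt{\bar c\,P_1}+\bar c+c_2\big),\qquad\text{where }P_1=\E\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:second}. With Theorem~\ref{thm:main} we obtain the following.

\begin{corollary}\label{cor:P1}
For adaptively chosen convex losses with exact values, Algorithm~\ref{alg:second} with base Algorithm~\ref{alg:main} satisfies $\Reg=O(d^{3/2}\iota^2\sqrt{P_1}+d^3\iota^4)$.
\end{corollary}

\section{Case Study:~~Best of Both Worlds in Convex Bandits}

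The stochastic guarantees of \citet{dann2023} depend on a positive gap between the best action and all others. A convex loss on a convex body has no such gap. The natural parameters are instead the noise and the drift, as in the full-information model of \citet{sachs2022}. The algorithm of Corollary~\ref{cor:P2} needs only $\calK$ and $T$, and it achieves all of the following in oblivious environments.

\paragraph{Adversarial regime}
The regret is always $\tilde O(d^{3/2}\sqrt T)$. The additive term is absorbed because $\Reg\le2T$ and $\min\{T,d^3\iota^4\}\le d^{3/2}\iota^2\sqrt T$.

\paragraph{Stochastic and corrupted regimes}
Suppose that $\sigma_t\le\sigma$ and $\sum_t\|\ell_t-\ell\|_\infty\le C$ for a fixed function $\ell$. Then $P_2\le2P_1\le4C$, so the regret is $\tilde O\big(d^{3/2}(\sigma\sqrt T+\sqrt C)+d^3\big)$.

\paragraph{Drifting regime}
Suppose that values are exact and $\|\ell_t-\ell_{t-1}\|_\infty\le\epsilon$. The regret is then $\tilde O(d^{3/2}\epsilon\sqrt T+d^3)$. For $\epsilon=T^{-1/2}$ it is polylogarithmic in $T$, although the loss may change completely on the order of $\sqrt T$ times.

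\paragraph{Gradient variation}
Suppose that values are exact, and that the losses are differentiable and agree at some point of $\calK$. Then $\|\ell_t-\ell_{t-1}\|_\infty\le\mathrm{diam}(\calK)\sup_x\|\nabla\ell_t(x)-\nabla\ell_{t-1}(x)\|$, so the regret is
\[
\tilde O\bigg(d^{3/2}\,\mathrm{diam}(\calK)\sqrt{\sum_t\sup_x\|\nabla\ell_t(x)-\nabla\ell_{t-1}(x)\|^2}+d^3\bigg).
\]
This is the quantity studied by \citet{chiang2013} and \citet{yu2026}, here with one query per round and no dependence on a smoothness constant. The condition of agreement at a point excludes random offsets, which act as noise without changing any gradient.

\section{More Adaptations}

Theorem~\ref{thm:main} involves only the residuals at the points played. This has two further consequences.

\subsection{Learning the predictor}

Suppose that $n$ predictors $m_t^1,\ldots,m_t^n$ are given in each round. Their errors at $A_t$ are all observed, so we can aggregate them as in \citet{rakhlin2013}. Let $m_t$ be their average under weights proportional to $\exp\big(-\frac18\sum_{s<t}(y_s-m_s^i(A_s))^2\big)$. The square loss on $[-1,1]$ is $\frac18$-exp-concave, so $\sum_tr_t^2\le\min_i\sum_t(y_t-m_t^i(A_t))^2+8\log n$ \citep[Section~3.3]{cesa2006}. Theorem~\ref{thm:main} then gives the following.

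\begin{corollary}
With this choice of $m_t$, Algorithm~\ref{alg:main} satisfies
\[
\Reg=\tilde O\bigg(d^{3/2}\sqrt{\E\Big[\min_{i\le n}\sum_t\big(y_t-m_t^i(A_t)\big)^2\Big]+\log n}+d^2\bigg).
\]
\end{corollary}

\subsection{Stability under importance weighting}

Suppose that a function $q_t:\calK\to(0,1]$, bounded away from zero, is announced in round $t$. Given $A_t$, the value $y_t$ is observed only with probability $q_t(A_t)$, independently of everything else. Let $\mathsf{upd}_t$ indicate that it is observed. We pass to Algorithm~\ref{alg:main} the observation $m_t(A_t)+\mathsf{upd}_t(y_t-m_t(A_t))/q_t(A_t)$, which has mean $\ell_t(A_t)$, and we take $b_t=2/\inf_xq_t(x)$.

\begin{corollary}
In this setting,
\[
\Reg=\tilde O\Bigg(\E\Bigg[\sqrt{d^3\sum_{t\le\tau}\frac{\mathsf{upd}_t\,(y_t-m_t(A_t))^2}{q_t(A_t)^2}}+\frac{d^2}{\min_{t\le\tau}\inf_xq_t(x)}\Bigg]\Bigg).
\]
\end{corollary}

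This is data-dependent strong importance-weighting stability, the strongest condition that \citet[Section~6]{dann2023} impose on a base algorithm.

\section{Conclusion}

Second-order and path-length bounds extend from linear to convex bandits, at the best dependence on the dimension known for the worst case. The square roots in our bounds cannot be improved: one can run the $\Omega(d\sqrt n)$ lower bound for linear losses \citep{dani2008} for $n$ rounds and use zero losses afterwards. We do not prove that the powers of $d$ are optimal.

Our results have three limitations. Algorithm~\ref{alg:main} works on a net of exponential size and solves a fixed-point equation, so it is not computationally efficient. Our bounds concern pseudo-regret, whereas the worst-case bound of \citet{bakhtiari2026} holds with high probability. Finally, we leave open whether the squared path length is attainable against a fully adaptive adversary.

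\appendix

\section{FTRL Analysis}

The next lemma is the standard analysis of optimistic FTRL, written for weighted entropies. It is deterministic, so the vectors $\hatm_t$ may depend on $w_t$.

\begin{lemma}\label{lem:ftrl}
Let $\psi$ be differentiable on $\Omega$ with values in an interval of length $R$, and let $\eta_1\ge\eta_2\ge\cdots>0$. Let $w_t$ minimize $\inner{w,\sum_{s<t}\hatell_s+\hatm_t}+\psi(w)/\eta_t$ over $\Omega$. Suppose that there are numbers $g_{t,x}>0$ with
\[
D_\psi(w,w_t)\ge\sum_xg_{t,x}\kl(w_x,w_{t,x})\quad\text{for all }w\in\Omega,
\qquad
\eta_t|\hatell_{t,x}-\hatm_{t,x}|\le g_{t,x}\quad\text{for all }x.
\]
Then for every $n\ge1$ and $w^\star\in\Omega$,
\[
\sum_{t=1}^n\inner{w_t-w^\star,\hatell_t}\le\frac R{\eta_n}+\sum_{t=1}^n\eta_t\sum_x\frac{w_{t,x}}{g_{t,x}}\big(\hatell_{t,x}-\hatm_{t,x}\big)^2 .
\]
\end{lemma}

\begin{proof}
Shift $\psi$ so that $0\le\psi\le R$. Let $\Phi_t=\min_{w\in\Omega}\{\inner{w,\sum_{s\le t}\hatell_s}+\psi(w)/\eta_t\}$ and $\Phi_0=0$. First-order optimality of $w_t$, together with $\psi\ge0$ and the monotonicity of $\eta_t$, gives for every $w\in\Omega$
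\[
\Big\langle w,\sum_{s<t}\hatell_s+\hatm_t\Big\rangle+\frac{\psi(w)}{\eta_t}\ge\Phi_{t-1}+\inner{w_t,\hatm_t}+\frac{D_\psi(w,w_t)}{\eta_t}.
\]
Add $\inner{w,\hatell_t-\hatm_t}$ to both sides and minimize over $w$. This yields
\[
\inner{w_t,\hatell_t}\le\Phi_t-\Phi_{t-1}+\max_{w\in\Omega}\Big\{\inner{w_t-w,\hatell_t-\hatm_t}-\frac{D_\psi(w,w_t)}{\eta_t}\Big\}.
\]
We bound the maximum coordinatewise. For $s,g,\eta>0$ and $\eta|\xi|\le g$,
\[
\sup_{s'\ge0}\Big\{(s-s')\xi-\frac g\eta\kl(s',s)\Big\}=\frac{gs}\eta\Big(e^{-\eta\xi/g}-1+\frac{\eta\xi}g\Big)\le\frac{\eta s\xi^2}g .
\]
It remains to sum over $t$ and use $\Phi_n\le\inner{w^\star,\sum_{t\le n}\hatell_t}+R/\eta_n$.
\end{proof}

\section{Analysis for Lewis-FTRL (Algorithm~\ref{alg:main} / Theorem~\ref{thm:main})}\label{app:main}

\subsection{The regularizer (Lemma~\ref{lem:reg})}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Since $\calX$ lies in no hyperplane, the linear map $(M,\theta)\mapsto(Mx-\theta)_{x\in\calX}$ is injective. Hence the sum in \eqref{eq:Gamma} dominates a norm of $(M,\theta)$. It also has a positive definite Hessian, because $e\mapsto\sqrt{d^2+\|e\|^2}$ does. The term $-\log\det M$ is convex, is at least $-d\log\|M\|$, and diverges as $M$ approaches a singular matrix. So the minimizer exists and is unique. By the implicit function theorem it is smooth in $v$, and $\nabla\Gamma(v)=(g_x)_{x\in\calX}$.

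\emph{(a)} Stationarity in $\theta$ is the first identity. Let $\Sigma=\sum_x\frac{v_x}{g_x}e_xe_x^\top$. Stationarity in $M$ says that
\[
\sum_x\frac{v_x}{g_x}\inner{e_x,Hx}=\tr(HM^{-1})\qquad\text{for every symmetric }H.
\]
Substitute $x=M^{-1}(e_x+\theta)$. By the first identity the left side becomes $\tr(HM^{-1}\Sigma)$. Choosing $H=\Sigma-I$ gives $\tr(HM^{-1}H)=0$, so $\Sigma=I$.

\emph{(b)} Clearly $g_x\ge d$. Using $\tr\Sigma=d$ and $\sum_xv_x\le2$,
\[
\sum_xw_xg_x\le\sum_xv_x\frac{\|e_x\|^2+d^2}{g_x}\le d+2d .
\]
By Cramer's rule and the maximality of $\calX_0$, every $x\in\calX$ is an affine combination of $\calX_0$ with coefficients in $[-1,1]$. Now $g_x$ is the Euclidean norm of the vector $(d,Mx-\theta)$, which is affine in $x$. Also $w_{x'}\ge1/(4dT)$ for $x'\in\calX_0$. Therefore
\begin{equation}\label{eq:spanner}
g_x\le\sum_{x'\in\calX_0}g_{x'}\le4dT\sum_{x'\in\calX}w_{x'}g_{x'}\le12d^2T .
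\end{equation}

\emph{(c)} Let $v'=\phi(w')$. Using $(M,\theta)$ as a candidate in the definition of $\Gamma(v')$ gives $\Gamma(v')\le\Gamma(v)+\sum_xg_x(v'_x-v_x)$. Moreover,
\[
v'_x-v_x=\phi'(w_x)(w'_x-w_x)-\kl(w'_x,w_x)/L
\qquad\text{and}\qquad
\nabla\psi(w)_x=-Lg_x\phi'(w_x).
\]
Multiplying the inequality by $-L$ proves (c).

\emph{(d)} Let $\kappa=8dT$, and use $(M/\kappa,\theta/\kappa)$ as a candidate in the definition of $\Gamma(v')$:
\[
\Gamma(v')\le\sum_xv'_x\Big(d+\frac{g_x}\kappa\Big)-\log\det M+d\log\kappa .
\]
By \eqref{eq:spanner} and $\sum_xv'_x\le2$, we have $\sum_xv'_xg_x/\kappa\le\sum_xv_xg_x$. Thus $\Gamma(v')\le\Gamma(v)+2d+d\log\kappa$. Exchanging $w$ and $w'$ gives (d). Finally $L=O(d\iota)$, so $R=O(d^2\iota^2)$.
\end{proof}

\subsection{The estimator (Lemma~\ref{lem:sur})}

\begin{proof}[Proof of Lemma~\ref{lem:sur}]
Fix $w$ and $\ell$, and let $\zeta\sim N(0,I)$. Define
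\[
\calK_w=\Big\{z:\mu+\frac{M^{-1}z}{4\sqrt\iota}\in\calK\Big\},\qquad
F_0(z)=\ell\Big(\mu+\frac{M^{-1}z}{4\sqrt\iota}\Big)\quad\text{for }z\in\calK_w .
\]
The set $\calK_w$ is compact and convex. It contains $0$ and every $z_x$, and $F_0(z_x)=\ell(x)$.

\paragraph{Step 1: moment identities}
Let $\bar e=\sum_xw_xe_x$, so that $z_x=4\sqrt\iota(e_x-\bar e)$. Lemma~\ref{lem:reg}(a) gives
\begin{equation}\label{eq:moments}
\sum_xw_xz_x=0,\qquad\sum_xw_xh_x=0,\qquad\sum_xw_xz_xh_x^\top=I .
\end{equation}
Since $\|\bar e\|\le3d\le3g_x$ and $v_x\le2w_x$, we also have
\begin{equation}\label{eq:norms}
\|z_x\|\le16\sqrt\iota\,g_x,\qquad\|h_x\|\le\frac1{2\sqrt\iota}.
\end{equation}
By \eqref{eq:moments}, $\sum_xw_x\rho_x(\zeta)=1$, $\sum_xw_x\rho_x(\zeta)z_x=\zeta$ and $\sum_xw_x\inner{h_x,z_x-\zeta}=d$. Substituting these into \eqref{eq:kernel},
\begin{equation}\label{eq:one}
\sum_xw_xk_x(\zeta)=1\qquad\text{for every }\zeta .
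\end{equation}

\paragraph{Step 2: the sample lies well inside the domain}
The identities \eqref{eq:moments} prescribe a mean in dimension $d^2+2d$. By Carath\'eodory's theorem they also hold, with the same $z_x$ and $h_x$, for some distribution $\tilde w$ supported on at most $(d+1)^2$ points of $\calX$. If $|\inner{h_x,\zeta}|\le\frac12$ on this support, then
\[
2\zeta=\sum_x\tilde w_x\big(1+2\inner{h_x,\zeta}\big)z_x
\]
is a convex combination of points of $\calK_w$. By \eqref{eq:norms} and the Gaussian tail bound,
\begin{equation}\label{eq:inside}
\Pr\big[\zeta\notin\tfrac12\calK_w\big]\le2(d+1)^2e^{-\iota/2}<0.1 .
\end{equation}
It follows that $\ball\subseteq\frac12\calK_w$. Otherwise $\frac12\calK_w$ would lie in a half-space $\{z:\inner{n,z}\le1\}$ with $\|n\|=1$, whose Gaussian measure is below $0.85$.

\paragraph{Step 3: extension}
Define $F(z)=\inf_{z'\in\calK_w}\{F_0(z')+2\|z-z'\|\}$ on $\R^d$. This function is convex and $2$-Lipschitz. It satisfies $|F(z)|\le1+2\|z\|$, and $F\le F_0$ on $\calK_w$. If $z\in\frac12\calK_w$, then $z+\ball\subseteq\calK_w$ by Step~2. Since $|F_0|\le1$, the function $F_0$ then has a subgradient of norm at most $2$ at $z$. Hence $F=F_0$ on $\frac12\calK_w$.

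\paragraph{Step 4: tails}
For $x\in\calX$, let $\calG_x$ be the event that
\[
\zeta\in\tfrac12\calK_w,\qquad|\inner{h_x,\zeta}|\le\tfrac12,\qquad|\inner{z_x,\zeta}|\le16\iota g_x,\qquad\|\zeta\|^2\le d\iota .
\]
By \eqref{eq:norms}, \eqref{eq:inside} and a union bound over the coordinates of $\zeta$,
\[
\Pr[\calG_x^c]\le\big(2(d+1)^2+4+2d\big)e^{-\iota/2}\le14d^2e^{-\iota/2}.
\]
On $\calG_x$ we have $\ell(a_w(\zeta))=F(\zeta)$ and $\rho_x\ge0$. There is also no clipping on $\calG_x$, because $g_x\ge d$ gives
\[
|k_x|\le\tfrac32(1+d+16\iota g_x+d\iota)+8g_x+\tfrac12\le\Lambda g_x .
\]
Let $\omega=1+\|\zeta\|$. For every $\zeta$, \eqref{eq:norms} gives
\begin{equation}\label{eq:crude}
|\rho_x|\le\omega,\qquad\|z_x-\zeta\|\le16\sqrt\iota\,g_x\omega,\qquad|k_x|\le26\sqrt\iota\,g_x\omega^3 .
\end{equation}
Since $\E\|\zeta\|^8\le105d^4$, Minkowski's inequality gives $\E[\omega^8]\le(3\sqrt d)^8$. By Cauchy--Schwarz, $\E[\omega^4\ind\{\calG_x^c\}]\le304d^3e^{-\iota/4}$. Put
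\[
\epsilon=\max_x\sqrt\iota\,g_x\,\E\big[\omega^4\ind\{\calG_x^c\}\big].
\]
We have $g_x\le12d^2T$ and $\sqrt\iota\,e^{-\iota/4}\le e^{-\iota/5}=(2dT)^{-20}$. Therefore
\begin{equation}\label{eq:eps}
142\,\epsilon\le2^{19}d^5T(2dT)^{-20}\le1/T .
\end{equation}
Off $\calG_x$ we use $|\ell(a_w(\zeta))|+|F(\zeta)|\le3\omega$, $|\bar k_{w,x}|\le|k_x|$ and \eqref{eq:crude}. This gives
\begin{equation}\label{eq:trunc}
\big|(S_w\ell)_x-\E[F(\zeta)k_x(\zeta)]\big|\le78\epsilon,\qquad
\big|\E[\ell(a_w(\zeta))]-\E[F(\zeta)]\big|\le3\epsilon .
\end{equation}

\paragraph{Step 5: the two inequalities}
For a Lipschitz function $F$ and a polynomial vector field $U$, Gaussian integration by parts reads $\E\inner{\nabla F,U}=\E[F\,(\inner{\zeta,U}-\operatorname{div}U)]$. Take $U(\zeta)=\rho_x(\zeta)(z_x-\zeta)$, whose divergence is $\inner{h_x,z_x-\zeta}-d\rho_x$. Comparing with \eqref{eq:kernel} and using $\E[\rho_x]=1$,
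\[
\E[F(\zeta)k_x(\zeta)]=\E\Big[\rho_x(\zeta)\big(F(\zeta)+\inner{\nabla F(\zeta),z_x-\zeta}\big)\Big]=F(z_x)-\E\big[\rho_x(\zeta)D_F(z_x,\zeta)\big].
\]
Since $F$ is convex and $2$-Lipschitz, $0\le D_F(z_x,\zeta)\le4\|z_x-\zeta\|$ almost surely. Since $\rho_x\ge0$ on $\calG_x$, \eqref{eq:crude} shows that the last expectation is at least $-64\epsilon$. Also $F(z_x)\le\ell(x)$. With \eqref{eq:trunc}, we obtain $(S_w\ell)_x\le\ell(x)+142\epsilon$.

For the second inequality, \eqref{eq:one} and \eqref{eq:trunc} give
\[
\E[\ell(a_w(\zeta))]\le\E[F(\zeta)]+3\epsilon=\sum_xw_x\E[F(\zeta)k_x(\zeta)]+3\epsilon\le\inner{w,S_w\ell}+81\epsilon .
\]
Both claims now follow from \eqref{eq:eps}.
\end{proof}

\subsection{The regret bound (Theorem~\ref{thm:main})}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that \eqref{eq:fixed} has a solution. Extend $m_t$ to $\R^d$ by the value $m_t(0)$, and let $\varphi_w$ be the density of $\mu+M^{-1}\zeta/(4\sqrt\iota)$. Then
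\[
(S_wm_t)_x=\int_{\R^d}m_t(a)\,\bar k_{w,x}\big(4\sqrt\iota M(a-\mu)\big)\,\varphi_w(a)\,da .
\]
By Lemma~\ref{lem:reg}, the middle factor is uniformly bounded and continuous in $w$, and $w\mapsto\varphi_w$ is continuous in $L^1$. So $w\mapsto S_wm_t$ is continuous. By Lemma~\ref{lem:reg}(c), $\psi$ is strictly convex on the compact convex set $\Omega$. Hence the right side of \eqref{eq:fixed} is a continuous function of $w_t$, and Brouwer's theorem gives a fixed point. To make the choice measurable, take the lexicographically smallest one.

Next we bound the regret on the estimated losses. Let $\hatm_t=S_{w_t}m_t$, let $g_{t,x}$ be the value of $g_x$ at $w_t$, and let $W_t=\sum_{s\le t}r_s^2$. Clipping ensures $|\hatell_{t,x}-\hatm_{t,x}|\le\Lambda g_{t,x}|r_t|$. The learning rates are nonincreasing and satisfy $\eta_t\Lambda|r_t|\le1$. So Lemma~\ref{lem:ftrl} applies, and by Lemma~\ref{lem:reg}(b) its $t$-th summand is at most $3d\Lambda^2\eta_tr_t^2$. Since $R\ge3d$ and $b_t\ge|r_t|$,
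\[
\Lambda\sqrt{3dW_t/R}\le\frac1{\eta_t}\le\Lambda\max_{s\le t}b_s+\Lambda\sqrt{3dW_t/R}.
\]
Using $\sum_{t\le\tau}r_t^2/\sqrt{W_t}\le2\sqrt{W_\tau}$, we obtain for every $w^\star\in\Omega$
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^\tau\inner{w_t-w^\star,\hatell_t}\le3\Lambda\sqrt{3dRW_\tau}+\Lambda R\max_{t\le\tau}b_t .
\end{equation}

Finally we pass to the true losses. Fix $u\in\calK$, and choose $x\in\calX$ within $1/T$ of $(1-1/T)u$. Then $x=(1-1/T)u+u'/T$ for some $u'\in\ball\subseteq\calK$, so $\ell_t(x)\le\ell_t(u)+2/T$ by convexity. Let $w^\star=(1-1/T)\mathbf 1_x+\nu/T\in\Omega$, where $\mathbf 1_x$ is the point mass at $x$. Lemma~\ref{lem:sur} gives
\[
\inner{w^\star,S_{w_t}\ell_t}\le\ell_t(x)+3/T\le\ell_t(u)+5/T .
\]
We may assume $\E[\max_{t\le\tau}b_t]<\infty$, so that all estimates are integrable. Let $\E_t$ condition on everything that precedes the draw of $\zeta_t$. This includes $\ell_t$, $w_t$ and the event $\{\tau\ge t\}$. By linearity of $S_{w_t}$,
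\[
\E_t[\hatell_t]=S_{w_t}m_t+S_{w_t}(\ell_t-m_t)=S_{w_t}\ell_t .
\]
The second inequality of Lemma~\ref{lem:sur} now gives
\[
\E_t\big[\ell_t(A_t)-\ell_t(u)\big]\le\E_t\inner{w_t-w^\star,\hatell_t}+6/T .
\]
Sum over $t\le\tau$, take expectations, and apply \eqref{eq:pathwise} with $\Lambda=40\iota$ and $R=O(d^2\iota^2)$. This proves the bound. The last statement of the theorem follows from Jensen's inequality.
\end{proof}

\section{Analysis for the First Reduction (Algorithm~\ref{alg:first} / Theorem~\ref{thm:first})}\label{app:first}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $\E_j$ condition on the past and on the environment's choices for pair $j$. Write $f_j=\ell_{2j-1}+\delta_j$ and $f'_j=\ell_{2j}$. Given the actions, $Y\in[-3,3]$ has mean $f_j(A_{2j-1})$ and $Y'\in[-1,1]$ has mean $f'_j(A_{2j})$ in the learning and repeating modes. Define
\[
Q_j=\E_j[(Y-Y')^2\mid\text{learn}],\qquad
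V_j=\E_j[(Y-Y')^2\mid\text{repeat}],\qquad
G_j=\mathrm{Cov}_{x\sim p_j}\big(f_j(x),f'_j(x)\big).
\]
Then $V=\E\sum_jV_j$. Put $Q=\E\sum_jQ_j$, $G=\E\sum_jG_j$ and $G_+=\max\{G,0\}$.

The marginal laws of $Y$ and $Y'$ are the same in these two modes. The mean of $YY'$ is $f_j(p_j)f'_j(p_j)$ in the learning mode, and it is larger by $G_j$ in the repeating mode. Hence
\begin{equation}\label{eq:QV}
Q_j=V_j+2G_j .
\end{equation}

\paragraph{The learner's loss}
Every action of pair $j$ has law $p_j$, except for the second action in the exploiting mode. The expected loss of that action is
\[
f'_j(p_j)+\frac{\alpha_j}6\,\E_{x\sim p_j}\Big[\big(3-f_j(x)\big)\big(f'_j(x)-f'_j(p_j)\big)\Big]=f'_j(p_j)-\frac{\alpha_jG_j}6 .
\]
Let $\lambda_j=\ell_{2j-1}+\ell_{2j}$. The regret against $u$ is therefore
\begin{equation}\label{eq:decomp}
\E\sum_j\big(\lambda_j(p_j)-\lambda_j(u)\big)-\frac1{18}\,\E\sum_j\alpha_jG_j .
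\end{equation}

\paragraph{The base algorithm}
Consider the learning mode, and condition on the draw of $X$. Averaging over the order of play, $X'$ and the noise, the observation passed to $\calB$ has mean
\[
\frac{f_j(X)-f'_j(p_j)}8+\frac{f'_j(X)-f_j(p_j)}8-\frac{\delta_j(X)}8=\frac{\lambda_j(X)}8-\frac{f_j(p_j)+f'_j(p_j)}8 .
\]
As a function of $X$, this belongs to $\calF$, is bounded by $1$ in absolute value, and is fixed before $X$ is drawn. The residual is $r$, and $|r|\le1$. So the pairs played in the learning mode form an adaptive environment for $\calB$ as in Definition~\ref{def:so}. Each pair is in this mode with probability $\frac13$, so the expected sum of squared residuals is $Q/48$. Thus
\begin{equation}\label{eq:base}
\frac1{24}\,\E\sum_j\big(\lambda_j(p_j)-\lambda_j(u)\big)\le\sqrt{c_1Q/48}+c_2 .
\end{equation}

\paragraph{The tuning of $\alpha_j$}
Let $Z_j=(\sum_{i\le j}s_i^2)^{1/2}$ and fix $\alpha\in[0,1]$. Projection is nonexpansive, so whenever $Z_j>0$,
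\[
(\alpha-\alpha_j)s_j\le\frac{Z_j}2\big((\alpha-\alpha_j)^2-(\alpha-\alpha_{j+1})^2\big)+\frac{s_j^2}{2Z_j}.
\]
Summing gives $\sum_j(\alpha-\alpha_j)s_j\le\frac32Z_{T/2}$. By \eqref{eq:QV}, $\E_j[s_j]=(Q_j-V_j)/48=G_j/24$. Also $\E_j[s_j^2]\le\E_j|s_j|=(Q_j+V_j)/48$. Taking expectations and the better of $\alpha\in\{0,1\}$,
\begin{equation}\label{eq:alpha}
\E\sum_j\alpha_jG_j\ge G_+-36\sqrt{(Q+V)/48}.
\end{equation}

\paragraph{Combining the bounds}
By \eqref{eq:QV}, both $Q$ and $V$ are at most $V+2G_+$. Substitute \eqref{eq:base} and \eqref{eq:alpha} into \eqref{eq:decomp}, and use $c_1\ge1$. The regret is at most
\[
\sqrt{12c_1Q}+24c_2+\sqrt{\frac{Q+V}{12}}-\frac{G_+}{18}\le4\sqrt{c_1V}+24c_2+\Big(4\sqrt{2c_1G_+}-\frac{G_+}{18}\Big).
\]
The term in parentheses is at most $144c_1$ by the AM-GM inequality.
\end{proof}

\section{Analysis for the Second Reduction (Algorithm~\ref{alg:second} / Theorem~\ref{thm:second})}\label{app:second}

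\begin{proof}[Proof of Theorem~\ref{thm:second}]
Let $(B_t,\beta_t,B'_t,\beta'_t)$ be the state at the start of round $t$, and let $\E_t$ condition on everything that precedes the coin of round $t$, including $\ell_t$. Sums over $t$ run from $2$ to $T$. Define
\[
Q_t=\E_{x\sim p_t}\big[(\ell_t(x)-\beta_t)^2\big],\qquad
N_t=(\beta_t-\beta'_t)^2,\qquad
\epsilon_t=\max\big\{|\ell_t(B_t)-\beta_t|,\,|\ell_t(B'_t)-\beta'_t|\big\}.
\]
Put $Q=\E\sum_tQ_t$, $G=\E\sum_t(\ell_t(p_t)-\ell_t(q_t))$ and $G_+=\max\{G,0\}$.

\paragraph{The stored values are recent}
The values $\beta_t$ and $\beta'_t$ were observed at the last two heads, or in round $1$ if there have been fewer. Hence
\[
\epsilon_t\le\sum_{s=2}^t\|\ell_s-\ell_{s-1}\|_\infty\,\ind\{\text{rounds }s,\ldots,t-1\text{ contain at most one head}\}.
\]
The coins of rounds $s,s+1,\ldots$ are independent of $(\ell_{s-1},\ell_s)$, and the expected waiting time for two heads is $4$. So $\E\sum_t\epsilon_t\le4P_1$.

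\paragraph{Replaying pays for the residuals}
By the definition of $q_t$,
\begin{equation}\label{eq:replay}
\ell_t(q_t)\le\frac{\beta_t+\beta'_t}2-\frac{N_t}4+\epsilon_t .
\end{equation}
The update of the state gives
\[
\E_t[\beta_{t+1}-\beta_t]=\frac{\ell_t(p_t)-\beta_t}2,\qquad
\E_t[\beta'_{t+1}-\beta'_t]=\frac{\beta_t-\beta'_t}2,\qquad
\E_t[N_{t+1}-N_t]=\frac{Q_t-N_t}2 .
\]
Since $N_2=0$, the third identity implies $\E\sum_tN_t\le Q$. Let $\Psi_t=2\beta_t+\beta'_t-N_t/2$, which lies in $[-5,3]$. The three identities and \eqref{eq:replay} give
\[
\ell_t(p_t)-\ell_t(q_t)\ge\E_t[\Psi_{t+1}-\Psi_t]+\frac{Q_t}4-\epsilon_t .
\]
Summing yields $G\ge Q/4-4P_1-8$, and so
\begin{equation}\label{eq:QG}
Q\le4G_++16P_1+32 .
\end{equation}

\paragraph{The two learners}
The rounds with heads form an adaptive environment for $\calB$, in which the expected sum of squared residuals is $Q/2$. Hence for every $u$,
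\begin{equation}\label{eq:heads}
\E\sum_t\big(\ell_t(p_t)-\ell_t(u)\big)\le\sqrt{2c_1Q}+2c_2 .
\end{equation}
The rounds with tails form an adaptive environment for $\calM$, with the affine losses $\alpha\mapsto(1-\alpha)\ell_t(p_t)+\alpha\ell_t(q_t)$. In such a round, the conditional mean of the squared residual is at most
\[
Q_t+\E_{x\sim q_t}\big[(\ell_t(x)-\beta_t)^2\big]\le Q_t+2N_t+2\epsilon_t^2\le Q_t+2N_t+4\epsilon_t .
\]
The expected sum of these bounds is at most $3Q+16P_1$. Apply Theorem~\ref{thm:main} with $d=1$ and the better of the comparators $\alpha\in\{0,1\}$. The rounds with heads contribute zero in expectation to the left side below, so
\begin{equation}\label{eq:tails}
\E\sum_t\big(\ell_t(A_t)-\ell_t(p_t)\big)\le-\frac{G_+}2+O\big(\log^2(T)\sqrt{Q+P_1}+\log^3T\big).
\end{equation}
Add \eqref{eq:heads}, \eqref{eq:tails} and the regret of round $1$, which is at most $2$. By \eqref{eq:QG},
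\[
\Reg\le O\Big(\sqrt{\bar c\,(G_++P_1+1)}+\bar c+c_2\Big)-\frac{G_+}2 .
\]
By the AM-GM inequality, the right side is at most $O(\sqrt{\bar c\,P_1}+\bar c+c_2)$.
\end{proof}

\end{document}
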